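# Sharp Limits to the Approximation of CoVaR under Asymptotic Independence in Common-Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under asymptotic independence, conditional value-at-risk (CoVaR) can be estimated by replacing the copula with its Ledford–Tawn tail function. Wang, Liu and Li (2026) justify this step for a polynomially small remainder, yet the product tail function preferred in their application comes from a model with a logarithmic remainder. For a coefficient of tail dependence $1/2<\eta<1$, we determine how far this gap can be closed among positive semidefinite copulas, which include all pairs that are i.i.d. given a common factor. For the product tail function, the smallest possible remainder at level $p$ has order $1/\log^2(1/p)$. The approximate adjustment factor is never asymptotically correct, and its smallest possible asymptotic error is an explicit function of $\eta$. Common-factor models attain both bounds. Adding a comonotone term to the tail function changes the optimal remainder to $\exp\{-\Theta(\log^{2/3}(1/p))\}$. For unrestricted copulas, we characterize the continuous tail functions for which the required rate is attainable.

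## 1 Introduction

A systemic risk measure describes the losses in one part of the financial system while another part is in distress. Such joint events are rarely observed. The measure is therefore often computed from a limiting model for the joint tail, and its accuracy depends on how quickly the limit is approached.

Let $X$ and $Y$ be losses with continuous distribution functions $F_1$ and $F_2$, and let $\operatorname{VaR}_X(p)$ be the $(1-p)$-quantile of $X$. The CoVaR of Adrian and Brunnermeier (2016), in the form due to Girardi and Ergün (2013), solves
$$\mathbb P\big(Y\ge \operatorname{CoVaR}_{Y|X}(p)\mid X\ge \operatorname{VaR}_X(p)\big)=p .$$
Write $Q$ for the distribution function of $(1-F_1(X),1-F_2(Y))$, which is a copula. The model of Ledford and Tawn (1997) takes the form
$$\lim_{p\to0}p^{-1/\eta}Q(px,py)=c(x,y),\qquad x,y>0. \tag{1}$$
We call $c$ the tail function. Throughout, $1/2<\eta<1$, which corresponds to asymptotic independence with positive association.

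Nolde et al. (2022) estimate CoVaR under asymptotic dependence by replacing $Q$ with its limit. Wang et al. (2026) extend this approach to (1), and Zhong (2026) develops nonparametric estimators in the same setting. Both of the latter papers assume a polynomial rate in (1); Wang et al. need the rate $o(p^{2-1/\eta})$. Other asymptotic results for CoVaR are given by Das and Fasen-Hartmann (2025) and Li and Joe (2025).

Of the two tail functions fitted by Wang et al., the product $(xy)^{1/(2\eta)}$ gives the better forecasts for every institution compared. Product forms are common under asymptotic independence; see Lalancette et al. (2021) and Siburg (2026). However, the inverted Hüsler–Reiss copula, from which this one is taken, has the remainder $1/\log(1/p)$. It is also known that (1) can be a poor guide when the two margins are at very different levels (Wadsworth and Tawn, 2013).

Calculations for particular families leave open whether another copula with the same tail function could do better. Constructions with a prescribed tail function (de Haan and Zhou, 2011; Das and Resnick, 2015) concern the limit rather than the best rate. We know of no earlier sharp bound on that rate over a nonparametric class of copulas.

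Our aim is to find such bounds, together with the corresponding bound for CoVaR. We work mainly with positive semidefinite copulas. This class contains every pair that is i.i.d. given a common factor, including both simulation models of Wang et al. For the product tail function, we show that the remainder can be improved from $1/\log(1/p)$ to $1/\log^2(1/p)$ within this class, and no further. We also show that the resulting approximation of the adjustment factor fails for every such copula, and we compute its smallest asymptotic error.

The constants come from classical extremal problems for positive definite functions with bounded support, solved by Fejér (1916), Boas and Kac (1945) and Bohman (1960). Our contribution is to show that uniform margins impose such a support constraint on the scale $\log\log(1/p)$, and to build copulas that attain the resulting bounds.

Section 2 states the results and extends them to other tail functions and to arbitrary copulas. Section 3 discusses examples and evaluates the constants. Section 4 contains the proofs.

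## 2 Main results

### 2.1 Probabilistic framework

Put $\kappa=1/\eta\in(1,2)$ and $\theta=\kappa/2$. As in Nolde et al. (2022) and Wang et al. (2026), write $\operatorname{CoVaR}_{Y|X}(p)=\operatorname{VaR}_Y(p\eta_p)$. The adjustment factor $\eta_p$ and its approximation $\eta_p^*$ solve
$$Q(p,p\eta_p)=p^2,\qquad c(1,\eta_p^*)=p^{2-\kappa}.$$
If the first equation has several solutions, our results hold for any choice. The estimator of Wang et al. is
$$\widehat{\operatorname{CoVaR}}_{Y|X}(p)=(\widehat\eta_p^*)^{-\widehat\gamma}\,\widehat{\operatorname{VaR}}_Y(p), \tag{2}$$
where $\widehat\gamma$ estimates the extreme value index of $Y$.

We measure the remainder in (1) by the nondecreasing function
$$q_1(p)=\sup_{0<x,y\le p}\frac{|Q(x,y)-c(x,y)|}{(x\vee y)^\kappa}. \tag{3}$$
Assumption 4 of Wang et al. is equivalent to $q_1(p)=o(p^{2-\kappa})$, that is, to
$$\sup_{0<x,y\le p}|Q(x,y)-c(x,y)|=o(p^2). \tag{4}$$

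We call $Q$ a *common-factor copula* if $Q(x,y)=\mathbb E\{G(x)G(y)\}$ for a random distribution function $G$ on $[0,1]$. The two uniform variables are then i.i.d. given $G$; see Mai (2020) for a survey. Neither the dimension of the factor nor the way it acts is restricted. All common-factor copulas satisfy the following assumption.

**Assumption 1.** The copula $Q$ is positive semidefinite: it is symmetric, and $\sum_{i,j}a_ia_jQ(x_i,x_j)\ge0$ for all finite collections $a_i\in\mathbb R$, $x_i\in[0,1]$.

The second assumption specifies the product tail function.

**Assumption 2.** Relation (1) holds with $c(x,y)=\zeta(xy)^\theta$ for some $\zeta>0$.

Define
$$\Lambda=\frac{\theta}{1-\theta}=\frac1{2\eta-1},\qquad L=\log\Lambda,\qquad \lambda=\frac{2-\theta}{\theta}=4\eta-1 .$$
Under Assumption 2 we have $p\eta_p^*=\zeta^{-1/\theta}p^\lambda$.

### 2.2 Rate of convergence

Under Assumption 1, $Q(x,x)\ge Q(x,1)^2=x^2$, and
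$$R(x,y)=\frac{Q(x,y)}{\sqrt{Q(x,x)Q(y,y)}}\in[0,1].$$
An exact product would give $R=1$. Thus $1-R$ measures the departure from product form, independently of the normalization in (1).

**Theorem 1.**

(a) If Assumption 1 holds and $\log Q(p,p)/\log p\to\kappa$ as $p\to0$, then for every $h>0$,
$$\limsup_{p\to0}\ \log^2(1/p)\,\{1-R(p,pe^{-h})\}\ \ge\ \frac{\pi^2h^2}{2\log^2(2\eta-1)}. \tag{5}$$

(b) Under Assumptions 1 and 2, $\liminf_{p\to0}q_1(p)\log^2(1/p)>0$.

(c) For every $\zeta>0$, there is a common-factor copula satisfying Assumption 2 with $q_1(p)=O(1/\log^2(1/p))$, for which (5) holds as a limit and with equality for all $h>0$.

Hence (4) never holds under Assumptions 1 and 2. Part (a) also covers models with a slowly varying factor in (1), such as the Gaussian copula with positive correlation.

The theorem also limits the available theory for the M-estimator of $c$. That theory requires $\sqrt m\,q_1(k/n)\to0$, where $k/n$ is the threshold and $m=n(k/n)^\kappa$ is the effective sample size (Lalancette et al., 2021, Condition 1; Wang et al., 2026, Assumption 5). With $q_1$ as in (3), part (b) forces $m=o(\log^4n)$.

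### 2.3 Consistency

Condition (4) is only sufficient for $\eta_p/\eta_p^*\to1$, so one might hope to reach this conclusion under a weaker rate. The next theorem rules this out. Define
$$N=\left\lceil\frac{\log\{1/(2\eta-1)\}}{\log(4\eta-1)}\right\rceil,\qquad B(\eta)=\left(\cos\frac{\pi}{N+1}\right)^{-2\eta}.$$
We always have $B(\eta)>1$. Moreover, $B(\eta)=\infty$ exactly when $N=1$, that is, when $\eta\ge3/4$.

**Theorem 2.**

(a) Under Assumptions 1 and 2,
$$\liminf_{p\to0}\frac{\eta_p}{\eta_p^*}\ge1\qquad\text{and}\qquad\limsup_{p\to0}\frac{\eta_p}{\eta_p^*}\ge B(\eta).$$

(b) For every $\zeta>0$ and $b\in[B(\eta),\infty]$, there is a common-factor copula satisfying Assumption 2 with $q_1(p)=O(1/\log^2(1/p))$ and $\eta_p/\eta_p^*\to b$.

The possible limits of $\eta_p/\eta_p^*$ in this class are therefore exactly $[B(\eta),\infty]$. For the estimator, this has the following consequence.

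**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\operatorname{VaR}_Y(p)\sim Cp^{-\gamma}$ with $C,\gamma>0$. Let $p=p_n\to0$ with $p_n/p_{n+1}$ bounded. Suppose that, in probability,
$$(\widehat\gamma-\gamma)\log p\to0,\qquad \widehat\eta_p^*/\eta_p^*\to1,\qquad \widehat{\operatorname{VaR}}_Y(p)/\operatorname{VaR}_Y(p)\to1 .$$
Then the estimator (2) satisfies
$$\frac{\widehat{\operatorname{CoVaR}}_{Y|X}(p)}{\operatorname{CoVaR}_{Y|X}(p)}=b_n\{1+o_{\mathbb P}(1)\},$$
where $b_n$ is deterministic, $\liminf b_n\ge1$ and $\limsup b_n\ge B(\eta)^\gamma$. For some common-factor copula, $b_n\to B(\eta)^\gamma$.

So (2) is asymptotically conservative but inconsistent in this setting, even when its ingredients are known exactly. This does not contradict the theorems of Wang et al., whose assumptions exclude the product tail function. It shows that their argument for consistency cannot be extended to that function for any positive semidefinite copula. The corollary concerns estimators aimed at $\eta_p^*$; it is not a minimax bound over all estimators.

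### 2.4 Extensions

#### 2.4.1 Tail functions with a product component

The obstruction to (4) persists when the product is only one part of the tail function, however small its weight.

**Theorem 3.** Let $\zeta,\xi>0$.

(a) If Assumption 1 and (1) hold with $c(x,y)\ge\zeta(xy)^\theta$ for all $x,y>0$, then $q_1(p)/p^\alpha\to\infty$ for every $\alpha>0$.

(b) Let $c(x,y)=\zeta(xy)^\theta+\xi(x\wedge y)^\kappa$. There are constants $C_1,C_2>0$, depending only on $c$, with the following properties. Every copula satisfying Assumption 1 and (1) has
$$q_1(p)\ge\exp\{-C_1\log^{2/3}(1/p)\}$$
for all small $p$. Some common-factor copula has
$$q_1(p)\le\exp\{-C_2\log^{2/3}(1/p)\}$$
for all small $p$.

#### 2.4.2 Products broken along the diagonal

Consider the family
$$c_a(x,y)=\zeta(x\wedge y)^a(x\vee y)^{\kappa-a},\qquad\theta\le a\le\kappa .$$
It contains the tail functions of both simulation models of Wang et al., at $a=\kappa$ and $a=\theta$. The member $a=1$ has the finite positive derivative at the axis required by their theory. Away from the product case, a common factor does not slow the optimal rate.

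**Theorem 4.** Let $c=c_a$ with $\zeta>0$ and $\theta<a\le\kappa$.

(a) If $a\ge1$, some common-factor copula equals $c_a$ near the origin.

(b) If $a<1$, put $\alpha=a(\kappa-1)/(1-a)$. Every copula has $\liminf_{p\to0}q_1(p)/p^\alpha>0$, and some common-factor copula has $q_1(p)=O(p^\alpha)$.

The exponent $\alpha$ has a positive limit as $a\downarrow\theta$, whereas the optimal common-factor rate at $a=\theta$ is logarithmic.

For $a>\max(\theta,2-\kappa)$, the copulas constructed in Theorem 4 satisfy (4). Then $Q(p,bp\eta_p^*)=b^ap^2+o(p^2)$ for every $b>0$, so $\eta_p/\eta_p^*\to1$.

#### 2.4.3 Arbitrary copulas

Without Assumption 1, the only obstruction is essentially the Fréchet bound $Q(x,y)\le x\wedge y$.

**Theorem 5.** Let $c(x,y)=\mu((0,x]\times(0,y])$ for a nonzero measure $\mu$ on $(0,\infty)^2$. Suppose that $c$ is finite, continuous and homogeneous of order $\kappa$. Put
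$$\Delta(p)=\sup_{0\le x,y\le p}\{c(x,y)-x\wedge y\},\qquad\tau=(2\kappa)^{1/(\kappa-1)} .$$
Every copula satisfies $\sup_{[0,p]^2}|Q-c|\ge\Delta(p)$. There is a copula satisfying $\sup_{[0,p]^2}|Q-c|\le\Delta(\tau p)$ for all $p\le1/2$. Moreover, some copula satisfies (4) if and only if
$$c(1,u)+c(u,1)=o(u^{2-\kappa})\qquad\text{as }u\to0. \tag{6}$$

For the product tail function, (6) holds exactly when $\eta<3/4$. In that range, the failure of (4) in Theorem 1 is therefore due to positive semidefiniteness.

Exact symmetry is not needed, however. Suppose only that $\bar Q(x,y)=\{Q(x,y)+Q(y,x)\}/2$ is positive semidefinite. For symmetric $c$, the remainder of $Q$ is at least that of $\bar Q$, so the lower bounds on $q_1$ remain valid.

Under Assumption 2, the upper limit in Theorem 2(a) is then at least $B(\eta)$ in one of the two directions of conditioning. Indeed, if both upper limits are less than $b$, then $\bar Q(p,bp\eta_p^*)\ge p^2$ for small $p$. Theorem 2(a), applied to $\bar Q$, gives $b\ge B(\eta)$.

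## 3 Examples

We first place the two simulation models of Wang et al. (2026) in our framework, and then give a model outside it.

**Model 1.** With probability $1/2$ the losses are i.i.d. Pareto variables. Otherwise both equal a Pareto variable with a lighter tail. They are i.i.d. given the switch and the shared variable, so $Q$ is a common-factor copula. Its tail function is a multiple of $(x\wedge y)^\kappa$.

**Model 2.** Let $P_i$ be the points of a unit-rate Poisson process on $(0,\infty)$, and let $Z_{ij}$ be independent standard normal variables, independent of the process. Put
$$M_j=\max_iP_i^{-1}\exp(\sigma Z_{ij}-\sigma^2/2),\qquad j=1,2.$$
In the inverted Hüsler–Reiss model, $Q$ is the copula of $(M_1,M_2)$. These variables are i.i.d. given $(P_i)$, and Assumption 2 holds with $\zeta=1$ and $\theta=\Phi(\sigma/\sqrt2)$.

Here $Q(p,p^u)=p^{\ell(1,u)}$, where $u\mapsto\ell(1,u)$ is strictly convex with tangent $\theta(1+u)$ at $u=1$. The solution $u_0$ of $\ell(1,u_0)=2$ is thus smaller than $\lambda$, and $\eta_p/\eta_p^*=p^{u_0-\lambda}\to\infty$. Theorem 3(b) concerns mixtures of the tail functions of Models 1 and 2 with a common $\eta$.

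**Model 3.** The function $Q(x,y)=\min\{x,y,(xy)^\theta\}$ is the extreme value copula with stable tail dependence function $\max\{s,t,\theta(s+t)\}$. It satisfies Assumption 2, and $\eta_p=\eta_p^*$ for every $p$ when $\eta\le3/4$. Hence Assumption 1 cannot be dropped from Theorem 2(a).

Table 1 evaluates the constants from their formulas. The first three rows use the parameter values simulated by Wang et al. for Model 2. There the unavoidable error in the adjustment factor is below 3%. It grows quickly as the dependence becomes stronger.

**Table 1.** The sharp constants in Theorems 1 and 2.

| $\eta$ | $\theta$ | $\pi^2/(2L^2)$ | $N$ | $B(\eta)$ |
|---|---|---|---|---|
| 0.526 | 0.950 | 0.57 | 30 | 1.005 |
| 0.538 | 0.930 | 0.74 | 19 | 1.013 |
| 0.549 | 0.910 | 0.92 | 13 | 1.028 |
| 0.600 | 0.833 | 1.91 | 5 | 1.188 |
| 0.650 | 0.769 | 3.40 | 3 | 1.569 |
| 0.700 | 0.714 | 5.88 | 2 | 2.639 |
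| 0.750 | 0.667 | 10.27 | 1 | $\infty$ |

## 4 Proofs

We use the coordinate $s=\log(1/x)$, in which the uniform law becomes $e^{-s}ds$. Note that $\theta/\Lambda=1-\theta$.

Under Assumption 1, there are vectors $\Gamma(x)$ in a real Hilbert space with $\langle\Gamma(x),\Gamma(y)\rangle=Q(x,y)$. Put $v_s=\Gamma(e^{-s})/\|\Gamma(e^{-s})\|$. Then
$$\langle v_s,v_t\rangle=R(e^{-s},e^{-t})=1-\tfrac12\|v_s-v_t\|^2 .$$

The proof of Theorem 1 rests on three lemmas. The first gives the lower bounds, and the other two give the examples.

**Lemma 1.** Let $n\ge1$ be an integer, and let $u_1,u_2,\dots$ be unit vectors. Suppose that $\langle u_j,u_{j+l}\rangle\to0$ as $j\to\infty$ for each $l\ge n$. Then
$$\liminf_{j\to\infty}\langle u_j,u_{j+1}\rangle\le\cos\frac{\pi}{n+1}.$$

**Proof.** The case $n=1$ is immediate. For $n\ge2$ we use the inequality of Fejér (1916): if
$$1+2\sum_{l=1}^{n-1}t_l\cos(l\omega)\ge0\quad\text{for all real }\omega,$$
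then $t_1\le\cos\{\pi/(n+1)\}$.

Let $r$ be the lower limit, and fix $M>n$. Along a subsequence, the Gram matrix of $u_{j+1},\dots,u_{j+M}$ converges to a positive semidefinite matrix $A$. It satisfies $A_{ii}=1$, $A_{i,i+1}\ge r$, and $A_{ik}=0$ for $|i-k|\ge n$.

The polynomial $M^{-1}\sum_{i,k}A_{ik}\cos\{(i-k)\omega\}$ is nonnegative and has the form above, with $t_1\ge r(M-1)/M$. Apply Fejér's inequality and let $M\to\infty$. ∎

For a nonnegative kernel $k$, define
$$T[k](e^{-s},e^{-t})=\int_s^\infty\!\!\int_t^\infty e^{-\theta(u+w)}k(u,w)\,dw\,du
=\theta^{-2}e^{-\theta(s+t)}\,\mathbb E\,k(s+E_1,t+E_2),$$
where $E_1,E_2$ are independent exponential variables with rate $\theta$. The constant kernel $\zeta\theta^2$ gives $\zeta(xy)^\theta$.

Call a bounded measurable function $f:[1,\infty)^2\to[0,\infty)$ *admissible* if $f(z,s)=0$ unless $z\le s\le\Lambda z$, and
$$\epsilon_f(s):=\int_1^\infty e^{-\theta(z-s/\Lambda)}f(z,s)\,dz\to0\qquad\text{as }s\to\infty .$$
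Put $k_f(s,t)=\int_1^\infty f(z,s)f(z,t)\,dz$.

**Lemma 2.** Let $f$ be admissible.

(a) Some common-factor copula satisfies $0\le Q(x,y)-T[k_f](x,y)\le2xy$ near the origin.

(b) Let $\sigma>0$, and let $g\ge0$ be a symmetric measurable kernel. Suppose that, for some $s_0\ge\Lambda$ and all $s\ge s_0$,
$$r(s):=\int_{s_0}^\infty g(s,t)\,dt\le\frac\sigma2,\qquad\int_{s_0}^se^{-\theta(t-s/\Lambda)}g(s,t)\,dt\le\frac18. \tag{7}$$
Then some common-factor copula equals $T[k_f+g](x,y)+\sigma(x\wedge y)^\kappa/\kappa$ near the origin.

**Proof.** Increasing $s_0$ preserves (7), so in both parts we take $s_0$ as large as needed.

It suffices to construct subprobability measures $G_\omega$ on $[s_0,\infty)$ and a mixing measure $\Pi$ of mass at most one such that:

- the mean $\int G_\omega\,\Pi(d\omega)$ equals $e^{-s}ds$;
- the second moment $\int G_\omega\otimes G_\omega\,\Pi(d\omega)$ is the desired measure on $[s_0,\infty)^2$.

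To see this, let $\nu$ be the standard exponential law conditioned on $[0,s_0)$. Complete each $G_\omega$ to a probability measure by adding a multiple of $\nu$, and assign the missing mass of $\Pi$ to $\nu$ itself. The resulting random probability measure has the standard exponential law as its mean, and its second moment on $[s_0,\infty)^2$ is unchanged.

*First family.* Let $\bar f>0$ be an upper bound for $f$. For $z\ge s_0/\Lambda$, take
$$G_z(ds)=\frac{\theta}{\bar f}\,e^{-\theta(s-z)}f(z,s)\,ds,\qquad\Pi(dz)=\frac{\bar f^2}{\theta^2}\,e^{-\kappa z}dz .$$
Each $G_z$ has mass at most one. The second moment has density $e^{-\theta(s+t)}k_f(s,t)$. The mean is $m_1(s)e^{-s}ds$, where $m_1=\bar f\epsilon_f/\theta\le1/4$ for large $s_0$. The mixing mass tends to zero as $s_0\to\infty$.

For (a), add the single measure $2\{1-m_1(s)\}e^{-s}ds$ with mixing mass $1/2$. This completes the mean and adds between $0$ and $2xy$ to the distribution function.

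*Second family.* For (b), we adapt the factorization of nonnegative diagonally dominant matrices (Kaykobad, 1987). For $s_0\le s<t$, take
$$G_{s,t}=\tfrac12\big(\delta_s+e^{-\theta(t-s)}\delta_t\big),\qquad\Pi(ds,dt)=4e^{-\kappa s}g(s,t)\,ds\,dt .$$
The mixing mass is at most $2\sigma e^{-\kappa s_0}/\kappa$. The second moment has density $e^{-\theta(s+t)}g(s,t)$ off the diagonal, and it puts the measure $r(s)e^{-\kappa s}ds$ on the diagonal. The mean is $m_2(s)e^{-s}ds$, where, by (7),
$$m_2(s)=2e^{-(\kappa-1)s}\int_s^\infty g(s,t)\,dt+2\int_{s_0}^se^{-\theta(t-s/\Lambda)}g(s,t)\,dt\le\frac12$$
for large $s_0$.

*Third family.* Put $m=m_1+m_2\le3/4$ and
$$\beta(s)=e^{-(\kappa-1)s}\,\frac{\sigma-r(s)}{1-m(s)}.$$
For large $s_0$, we have $0<\beta\le1$. Take $G_s=\beta(s)\delta_s$ and
$$\Pi(ds)=\frac{\{1-m(s)\}e^{-s}}{\beta(s)}\,ds\le\frac2\sigma e^{-(2-\kappa)s}ds .$$
This family completes the mean to $e^{-s}ds$. It also brings the diagonal part of the second moment to $\sigma e^{-\kappa s}ds$, which contributes $\sigma(x\wedge y)^\kappa/\kappa$. The three mixing masses sum to less than one for large $s_0$. ∎

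**Lemma 3.** Let $\psi\ge0$ be Lipschitz on $\mathbb R$ and vanish outside $[0,L]$, with $\int\psi^2=1$. Put $I=\int(\psi')^2$ and $\phi(u)=\int\psi(w)\psi(w+u)\,dw$. For every $\zeta>0$, some common-factor copula satisfies Assumption 2 with $q_1(p)=O(1/\log^2(1/p))$, and
$$R(p,p^\lambda)\to\phi(\log\lambda),\qquad\log^2(1/p)\{1-R(p,pe^{-h})\}\to\frac{Ih^2}2\quad\text{for all }h>0 .$$

**Proof.** Take $f(z,s)=\theta\sqrt{\zeta/z}\,\psi(\log(s/z))$. This function is admissible, because $\epsilon_f(s)\le\|\psi\|_\infty\sqrt{\zeta\Lambda/s}$. For $s,t\ge\Lambda$, a change of variable gives
$$k_f(s,t)=\zeta\theta^2\phi(\log(t/s)). \tag{8}$$
The copula of Lemma 2(a) therefore satisfies
$$\frac{Q(e^{-s},e^{-t})}{\zeta e^{-\theta(s+t)}}=\mathbb E\,\phi\Big(\log\frac{t+E_2}{s+E_1}\Big)+O\big(e^{-(1-\theta)(s+t)}\big). \tag{9}$$

Since $1-\phi(u)=\frac12\int\{\psi(w+u)-\psi(w)\}^2dw$, we have
$$0\le1-\phi(u)\le Iu^2/2,\qquad 1-\phi(u)\sim Iu^2/2\quad\text{as }u\to0. \tag{10}$$

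Let $t=s+h$ with $h\ge0$. The logarithm in (9) is bounded in absolute value by $|h+E_2-E_1|/s$, and $\mathbb E(h+E_2-E_1)^2=h^2+2\theta^{-2}$. Consequently,
$$e^{\kappa s}\,|Q-c|(e^{-s},e^{-s-h})\le\zeta e^{-\theta h}\,\frac{I(h^2+2\theta^{-2})}{2s^2}+2e^{-(2-\kappa)s}.$$
The right side is $O(s^{-2})$ uniformly in $h\ge0$. This proves the bound on $q_1$, and hence Assumption 2.

For fixed $h\ge0$, dominated convergence shows that (9) equals
$$1-\frac{I(h^2+2\theta^{-2})}{2s^2}+o(s^{-2}).$$
Dividing by the square roots of the two diagonal values gives $R(e^{-s},e^{-s-h})=1-Ih^2/(2s^2)+o(s^{-2})$. Finally, for $t=\lambda s$, expression (9) tends to $\phi(\log\lambda)$. ∎

**Proof of Theorem 1.** (a) For $t\ge s\to\infty$, the bound $Q(e^{-s},e^{-t})\le e^{-t}$ and the condition on the diagonal give
$$0\le\langle v_s,v_t\rangle\le\exp\{-(1-\theta)(t-\Lambda s)+o(t)\}. \tag{11}$$

Suppose that $s\|v_{s+h}-v_s\|\le Ah$ for all large $s$. It suffices to show that $A\ge\pi/L$.

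Fix $n\ge1$ and $\delta>L/n$. Put $i_j=\lceil e^{j\delta}\rceil$ and $u_j=v_{hi_j}$. For $l\ge n$, we have $i_{j+l}/i_j\to e^{l\delta}>\Lambda$, so (11) allows us to apply Lemma 1. On the other hand, for large $j$,
$$\|u_{j+1}-u_j\|\le\sum_{i=i_j}^{i_{j+1}-1}\frac Ai=A\delta+o(1) .$$
Thus $1-A^2\delta^2/2\le\cos\{\pi/(n+1)\}$, or $A\delta\ge2\sin\{\pi/(2n+2)\}$. Letting $\delta\downarrow L/n$ and then $n\to\infty$ gives $A\ge\pi/L$.

(b) If $x,y\le e^{-s}$ and $|\log(x/y)|\le1$, then
$$|Q(x,y)/c(x,y)-1|\le\varepsilon:=e^\theta q_1(e^{-s})/\zeta.$$
Hence $R(x,y)\ge1-2\varepsilon$, and $\|v_{t+1}-v_t\|^2\le4\varepsilon$ for all $t\ge s$. With $J=\lceil2\Lambda s\rceil$, relation (11) and the triangle inequality give
$$2+o(1)=\|v_{s+J}-v_s\|^2\le4e^\theta J^2q_1(e^{-s})/\zeta .$$
This proves (b).

(c) Apply Lemma 3 with the extremal function of Bohman (1960), $\psi(u)=\sqrt{2/L}\,\sin(\pi u/L)$ on $[0,L]$. It has $I=\pi^2/L^2$. ∎

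For Theorem 2, we need one more lemma, which links the adjustment factor to $R$.

**Lemma 4.** Under Assumptions 1 and 2:

(i) $\|v_s-v_t\|\to0$ as $s\to\infty$, uniformly for $t-s$ in bounded sets;

(ii) $\sup_{t\ge\Lambda s}\langle v_s,v_t\rangle\to0$ as $s\to\infty$;

(iii) $(\eta_p^*/\eta_p)^\theta=R(p,p^\lambda)+o(1)$ as $p\to0$.

**Proof.** The functions in (1) are monotone in each argument and the limit is continuous, so the convergence is locally uniform. This gives (i).

For fixed $h>0$, the Fréchet bound and $Q(p,p)\sim\zeta p^\kappa$ give
$$\sup_{t\ge\Lambda s}\langle v_s,v_{t+h}\rangle\le\{1+o(1)\}\,\zeta^{-1}e^{-(1-\theta)h}.$$
By (i), replacing $v_{t+h}$ with $v_t$ changes the left side by $o(1)$. Letting $h\to\infty$ proves (ii).

For fixed $b>0$, part (i) and the identity $\zeta(p^2\eta_p^*)^\theta=p^2$ yield
$$p^{-2}Q(p,bp\eta_p^*)=b^\theta R(p,p^\lambda)+o(1).$$
Consider a sequence $p\to0$ along which $R(p,p^\lambda)\to r\in[0,1]$. By monotonicity, eventually $\eta_p<b\eta_p^*$ if $b^\theta r>1$, and $\eta_p>b\eta_p^*$ if $b^\theta r<1$. Hence $(\eta_p^*/\eta_p)^\theta\to r$. Every sequence has such a subsequence, which proves (iii). ∎

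**Proof of Theorem 2.** (a) The lower limit follows from Lemma 4(iii) and $R\le1$. Since $\lambda^N\ge\Lambda$, Lemma 4(ii) shows that $u_j=v_{\lambda^j}$ satisfies the hypothesis of Lemma 1 with $n=N$. Thus
$$\liminf_{p\to0}R(p,p^\lambda)\le\cos\frac\pi{N+1}. \tag{12}$$
The upper limit now follows from Lemma 4(iii), since $1/\theta=2\eta$.

(b) We use functions of the type that is extremal in Boas and Kac (1945). Put $\delta=\log\lambda$. The interval $[0,L-(N-1)\delta]$ has length in $(0,\delta]$. Choose a nonnegative Lipschitz function $\chi$ supported on it, with $\int\chi^2=1$. For a unit vector $(\rho_1,\dots,\rho_N)$ with nonnegative entries, let
$$\psi(u)=\sum_{j=1}^N\rho_j\,\chi\big(u-(j-1)\delta\big).$$
Lemma 3 applies, and $\phi(\delta)=\sum_{j<N}\rho_j\rho_{j+1}$.

This sum is zero for $\rho=(1,0,\dots,0)$. For $\rho_j$ proportional to $\sin\{j\pi/(N+1)\}$, it equals $\cos\{\pi/(N+1)\}$, because then $\rho_0=\rho_{N+1}=0$ and
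$$\rho_{j-1}+\rho_{j+1}=2\rho_j\cos\frac{\pi}{N+1}.$$
By continuity it takes every intermediate value. Choose $\rho$ with $\phi(\delta)=b^{-\theta}$ and apply Lemma 4(iii). ∎

**Proof of Corollary 1.** For small $p$ we have $Q(p,p)>p^2$, so $p\eta_p\to0$ and $\operatorname{CoVaR}_{Y|X}(p)\sim C(p\eta_p)^{-\gamma}$. Since $\log\eta_p^*=O(|\log p|)$, the estimator (2) equals $C(p\eta_p^*)^{-\gamma}\{1+o_{\mathbb P}(1)\}$. We may therefore take $b_n=(\eta_p/\eta_p^*)^\gamma$.

Every small level lies within a bounded factor of some $p_n$. By Lemma 4(i), inequality (12) therefore also holds along $(p_n)$. The claims follow from Lemma 4(iii) and Theorem 2(b). ∎

**Proof of Theorem 3.** We first prove the two lower bounds. By symmetry and homogeneity,
$$c(e^{-t},e^{-t'})=e^{-\theta(t+t')}K(t-t')$$
for an even function $K\ge\zeta$. Put $w_t=e^{\theta t}\Gamma(e^{-t})$. For $t,t'\ge s$, definition (3) and the Fréchet bound give
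$$|\langle w_t,w_{t'}\rangle-K(t-t')|\le q_1(e^{-s})e^{\theta|t-t'|},\qquad\langle w_t,w_{t'}\rangle\le e^{\theta t-(1-\theta)t'}. \tag{13}$$
By (1), $K$ is positive definite. Herglotz's theorem gives a finite measure $\nu$ on $(-\pi,\pi]$ with $K(l)=\int e^{\mathrm il\omega}\nu(d\omega)$ for all integers $l$.

Suppose that, along a sequence $s\to\infty$,
$$q_1(e^{-s})\le e^{-3\theta H}, \tag{14}$$
where $H=H(s)\le s/2$ is an integer tending to infinity. Define the block averages $\bar w_j=H^{-1}\sum_{l=0}^{H-1}w_{s+jH+l}$ for $j\ge0$. By (13), $\|\bar w_j\|^2\ge\zeta-e^{-\theta H}$, and
$$\|\bar w_{j+1}-\bar w_j\|^2\le V(H):=\int|1-e^{\mathrm iH\omega}|^2\,\Big|\frac1H\sum_{l=0}^{H-1}e^{\mathrm il\omega}\Big|^2\nu(d\omega)+4e^{-\theta H}.$$
The integrand is at most $4$, vanishes at $\omega=0$, and tends to zero elsewhere. Hence $V(H)\to0$.

For $J=\lceil2\Lambda s/H\rceil$, the second bound in (13) gives $\langle\bar w_0,\bar w_J\rangle\le e^{-\theta s/2}$. It follows that
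$$2\zeta+o(1)\le\|\bar w_J-\bar w_0\|^2\le J^2V(H). \tag{15}$$

For (a), take $H=\lfloor\varepsilon s\rfloor$ with $0<\varepsilon\le1/2$. Then $J$ is bounded and (15) is impossible. So (14) fails for all large $s$, and $q_1(p)>p^{3\theta\varepsilon}$ for all small $p$. Since $\varepsilon$ is arbitrary, (a) follows.

In (b), $K(l)=\zeta+\xi e^{-\theta|l|}$. The measure $\nu$ is then an atom at zero plus a bounded density, so Parseval's identity gives $V(H)\le C/H$ with $C$ depending only on $c$. For $H=\lfloor As^{2/3}\rfloor$, relation (15) implies $2\zeta\le4\Lambda^2C/A^3$. This is false for large $A$, which proves the lower bound with $C_1=3\theta A$.

For the upper bound, take $f$ as in the proof of Lemma 3, and put $\sigma=\kappa\xi$. For $0<\varepsilon\le1$ and $s,t\ge\Lambda$, let
$$g(s,t)=\{\zeta\theta^2-k_f(s,t)\}\,\mathbf 1\{|s-t|\le\varepsilon(s\wedge t)^{2/3}\}.$$
By (8) and (10),
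$$0\le g(s,t)\le\tfrac12\zeta\theta^2I\varepsilon^2(s\wedge t)^{-2/3}.$$
On the support of $g$, we have $s\wedge t\ge s/2$ and $|t-s|\le\varepsilon s^{2/3}$. Thus $\int g(s,t)\,dt\le2\zeta\theta^2I\varepsilon^3$, which gives the first condition in (7) for small $\varepsilon$. The second holds for large $s_0$, since $t-s/\Lambda\to\infty$ uniformly on the support.

Now apply Lemma 2(b). The kernel $k_f+g$ lies between $0$ and $\zeta\theta^2$, and it equals $\zeta\theta^2$ when $|s-t|\le\varepsilon(s\wedge t)^{2/3}$. Hence, for $x\vee y=e^{-s}$ small,
$$0\le c(x,y)-Q(x,y)\le\zeta e^{-\kappa s}\,\mathbb P\big(|E_1-E_2|>\varepsilon s^{2/3}\big)=\zeta e^{-\kappa s}e^{-\theta\varepsilon s^{2/3}} .$$
We may take $C_2=\theta\varepsilon/2$. ∎

**Proof of Theorem 4.** For $a<1$, put $\Lambda_a=(\kappa-a)/(1-a)=\kappa+\alpha$. At $y=\varepsilon p^{\Lambda_a}$ with $0<\varepsilon\le1$, every copula satisfies
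$$c_a(p,y)-Q(p,y)\ge(\zeta\varepsilon^a-\varepsilon)p^{\Lambda_a}.$$
The coefficient is positive for small $\varepsilon$, which proves the lower bound.

For the constructions, put $d=a-\theta>0$, $D=\zeta a(\kappa-a)$, $\sigma=2d\zeta$ and $k(s,t)=De^{-d|s-t|}$. For $y\le x$, direct integration gives
$$T[k](x,y)=\zeta y^ax^{\kappa-a}-\sigma y^\kappa/\kappa.$$
Thus $c_a=T[k]+\sigma(x\wedge y)^\kappa/\kappa$. If $a=\kappa$, apply Lemma 2(b) with $f=g=0$. Otherwise, take the admissible function
$$f(z,s)=\sqrt{2dD}\,e^{-d(s-z)}\,\mathbf 1\{z\le s\le\sqrt\Lambda\,z\}.$$
For $\Lambda\le s\le t$,
$$k_f(s,t)=k(s,t)\big(1-e^{-2d(s-t/\sqrt\Lambda)}\big)_+ .$$
Hence $0\le k-k_f\le k$, and $\int_\Lambda^\infty(k-k_f)(s,t)\,dt\to0$ as $s\to\infty$ by dominated convergence. Every kernel $0\le g\le k-k_f$ therefore satisfies the first condition in (7) for large $s_0$.

For the second condition, note that for $t_0\le s$,
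$$\int_{t_0}^se^{-\theta(t-s/\Lambda)}k(s,t)\,dt\le\zeta a\,e^{(1-a)s-(\kappa-a)t_0}. \tag{16}$$

If $a\ge1$, take $g=k-k_f$. With $t_0=s_0$, the bound (16) is at most $\zeta ae^{-(\kappa-1)s_0}$, which is below $1/8$ for large $s_0$. Lemma 2(b) proves (a).

If $a<1$, take
$$g=(k-k_f)\,\mathbf 1\{s\vee t\le\Lambda_a(s\wedge t)-M\}.$$
Only $t\ge t_0=(s+M)/\Lambda_a$ contributes to the second integral in (7). By (16), that integral is at most $\zeta ae^{-(1-a)M}$, which is below $1/8$ for large $M$. For $x\vee y=e^{-s}$ small, the copula of Lemma 2(b) then satisfies
$$0\le c_a(x,y)-Q(x,y)\le2D\int_s^\infty e^{-(\kappa-a)u}\int_{\Lambda_au-M}^\infty e^{-aw}\,dw\,du=O(e^{-\Lambda_as}).$$
Thus $q_1(p)=O(p^\alpha)$. ∎

**Proof of Theorem 5.** The lower bound follows from $Q(x,y)\le x\wedge y$. For the construction, let
$$A=\{(x,y)\in(0,1/2]^2:\ \kappa c(x,y)\le x\wedge y\}.$$

We claim that both margins of $\mu|_A$ are bounded by Lebesgue measure. Let $y'=(1+\varepsilon)y$, and consider the points of $A$ whose second coordinate lies in $(y,y']$. If there are any, let $\bar x$ be the supremum of their first coordinates. Monotonicity and continuity give $\kappa c(\bar x,y)\le y'$. By homogeneity, these points have mass at most
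$$c(\bar x,y')-c(\bar x,y)\le\{(1+\varepsilon)^\kappa-1\}c(\bar x,y)\le\{1+O(\varepsilon)\}(y'-y).$$
Summing over finer and finer geometric partitions proves the claim for the second margin. The first margin is treated in the same way.

Let $\nu_1,\nu_2$ be Lebesgue measure on $(0,1/2]$ minus these margins, and let $\mathcal U$ be the uniform law on $(1/2,1]$. The measure
$$\mu|_A+\nu_1\otimes\mathcal U+\mathcal U\otimes\nu_2+\mu(A)\,\mathcal U\otimes\mathcal U$$
has uniform margins. For $p\le1/2$, its distribution function $Q$ satisfies $0\le c-Q\le\mu((0,p]^2\setminus A)$ on $[0,p]^2$.

Each point of $(0,p]^2\setminus A$ satisfies $\kappa c(x,y)>y$ or $\kappa c(x,y)>x$. If points of the first kind exist, put $\bar y=\sup\{y\le p:\kappa c(p,y)>y\}$. Their mass is at most $c(p,\bar y)$, and $\bar y\le\kappa c(p,\bar y)$. Since $\tau^\kappa=2\kappa\tau$ and $\tau\ge2$,
$$\Delta(\tau p)\ge c(\tau p,\tau\bar y)-\tau\bar y\ge(\tau^\kappa-\kappa\tau)\,c(p,\bar y)\ge2c(p,\bar y).$$
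Points of the first kind thus have mass at most $\Delta(\tau p)/2$. The same holds for the second kind, which proves the upper bound.

It remains to show that $\Delta(p)=o(p^2)$ is equivalent to (6). Suppose that $\Delta(p)=o(p^2)$, and fix $\varepsilon\in(0,1)$. For small $p$, we have $c(p,\varepsilon p^2)\le2\varepsilon p^2$. With $u=\varepsilon p$, this reads $c(1,u)\le2\varepsilon^{\kappa-1}u^{2-\kappa}$. The same argument applies to $c(u,1)$, and (6) follows.

Conversely, assume (6) and fix $\varepsilon\in(0,1)$. Let $y\le x\le p$ satisfy $c(x,y)>y$, and put $u=y/x$. Then
$$u<x^{\kappa-1}c(1,u)\le p^{\kappa-1}c(1,1).$$
For small $p$, it follows that $c(1,u)\le\varepsilon u^{2-\kappa}$. The first inequality then gives $u<x$, so $c(x,y)\le\varepsilon x^\kappa u^{2-\kappa}\le\varepsilon p^2$. The case $x\le y$ is identical. Hence $\Delta(p)=o(p^2)$. ∎
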